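\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{exam}[theo]{Example}
\numberwithin{equation}{section}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Am}{A_{\mathrm{myopic}}}
\newcommand{\YM}{Y_{\mathrm{Mer}}}
\newcommand{\lo}{\underline{\theta}}
\newcommand{\ep}{\varepsilon}

\title{Existence and multiplicity of equilibria in periodic portfolio selection with quasi-hyperbolic discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamaguchi and Tse proved that a sophisticated agent with periodic S-shaped preference and present bias has a periodic equilibrium when the discount rate $\delta$ exceeds the Merton rate $h$. They conjectured that it is unique when the one-period value is positive. In their model, we give a necessary and sufficient condition for a periodic equilibrium to exist, valid for all $\delta>0$. For $\delta>h$ and positive one-period value, we identify a finite threshold $\delta^*$. Above it, the equilibrium is unique for every degree of present bias, even among non-periodic strategies. Below it, some degrees of present bias give at least three periodic equilibria. We show that $\delta^*>h$ whenever the Merton portfolio earns positive expected one-period utility, so the conjecture is false. For $\delta>h$ and negative one-period value, we give an explicit condition under which there are equilibrium cycles of every length.
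\end{abstract}

\noindent\textbf{Keywords:} portfolio selection, quasi-hyperbolic discounting, time-inconsistency, S-shaped utility, multiple equilibria.

\section{Introduction}

A fund manager with present bias weighs the coming performance review more heavily than all later ones. Her ranking of trading plans therefore changes from one review to the next. If she foresees this, her behavior is described, after Strotz \cite{St}, by an equilibrium of a game among her successive selves. With an infinite horizon there is no last self from which to argue backwards, and both existence and uniqueness are in question.

Hamaguchi and Tse \cite{HT} formulated this game by adding quasi-hyperbolic discounting \cite{PP,La} to the periodic evaluation model of Tse and Zheng \cite{TZ}. Their main result for the sophisticated agent \cite[Theorem 5.3]{HT} gives a periodic equilibrium when the discount rate $\delta$ exceeds the Merton rate $h$. They address uniqueness among periodic strategies when the one-period value $\Am$ is non-positive, and on numerical evidence they conjecture it for $\Am>0$ \cite[Proposition 5.4 and the text after it]{HT}. They also conjecture that multiple equilibria can occur once periodicity is dropped \cite[Remark 2.8]{HT}. Other work on periodic evaluation treats incomplete markets \cite{WYY} and rebalancing costs \cite{BSY} under exponential discounting. We know of no later result on these conjectures.

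Multiplicity under non-exponential discounting is familiar in consumption models; see Krusell and Smith \cite{KS}, Ekeland and Pirvu \cite{EP}, and Cao and Werning \cite{CW}. Nutz and Zhang \cite{NZ} found time-inhomogeneous equilibria in a time-homogeneous stopping problem. These results do not cover the present model, whose rewards are not concave and whose strategies depend on the past only through the scale of wealth.

We make three contributions. All of them concern the strategy class of \cite{HT} and a present bias parameter $\beta\in(0,1)$.

First, we replace the hypothesis $\delta>h$ by a necessary and sufficient condition for the existence of a periodic equilibrium (Theorem \ref{thm:exist}). When $\Am<0$, one exists for every $\delta>0$.

Second, for $\delta>h$ and $\Am>0$ we find all equilibria, periodic or not (Theorem \ref{thm:all}), and settle the uniqueness conjecture (Theorem \ref{thm:threshold}). Uniqueness for all $\beta$ holds above a threshold $\delta^*$ and fails below it. With $\alpha$ the utility exponent and $\tau$ the length of a period,
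\[
h\le\delta^*\le h+\frac1\tau\log\frac1{1-\alpha}.
\]
The first inequality is strict whenever the Merton portfolio earns positive expected one-period utility. This happens for the market and utility parameters used in \cite{HT} to illustrate the case $\Am>0$.

Third, for $\delta>h$ and $\Am<0$ we give a criterion for uniqueness, and an explicit condition under which there are equilibrium cycles of every length (Theorem \ref{thm:cycles}). For every $\beta$, this condition holds for suitable values of the other parameters.

The reduction to one-period problems, and the solution of those problems, come from \cite{TZ,HT}. The main new estimate is a bound on the elasticity of the optimal one-period moment with respect to the weight on the future (Proposition \ref{prop:elastic}).

Section \ref{s:model} recalls the model and Section \ref{s:dpe} derives the equilibrium recursion. Section \ref{s:aux} studies the one-period problems. The main theorems are in Section \ref{s:main}, followed by examples and comparative statics in Section \ref{s:disc}. Section \ref{s:end} concludes. Two longer proofs are in the appendices.

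\section{The model}\label{s:model}

\subsection{The economy and admissible strategies}

The market is of Black--Scholes type, with Brownian motion $B$, interest rate $r$, drift $\mu$, volatility $\sigma>0$ and Sharpe ratio $\phi=(\mu-r)/\sigma\ne0$. The evaluation dates are $T_n=n\tau$, $n\ge0$. The one-period pricing kernel is $Z=\exp(-\phi B_\tau-(r+\phi^2/2)\tau)$.

On each $[T_n,T_{n+1})$, a strategy $\pi$ is a.s.\ square integrable and progressively measurable for the increments of $B$ since $T_n$. The gross return process
\[
dY_t^n=(rY_t^n+(\mu-r)\pi_t)\,dt+\sigma\pi_t\,dB_t,\qquad Y^n_{T_n}=1,
\]
must stay non-negative. With $Y_n:=Y^n_{T_{n+1}}$, wealth satisfies $X_{T_{n+1}}=X_{T_n}Y_n$. The $Y_n$ are independent. After a time shift, each belongs to
\[
\cY:=\{Y\ge0:\ Y\text{ is }\mathcal F_\tau\text{-measurable},\ \bE[ZY]\le1\},
\]
where $(\mathcal F_t)$ is the Brownian filtration. Conversely, every sequence in $\cY$ is attained by replication, any unused capital being lost through a doubling strategy \cite[Remark 2.2 and Section 3.1]{HT}. We identify a strategy with its sequence of returns.

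For $p\in(0,1)$ and $Y\ge0$, H\"older's inequality gives
\begin{equation}\label{holder}
\bE[Y^p]\le M_p\,\bE[ZY]^p,\qquad M_p:=\bE[Z^{-p/(1-p)}]^{1-p}.
\end{equation}

\subsection{Performance functional and equilibrium}

Fix $\alpha\in(0,1)$, $k\ge0$, $\gamma>0$, $\delta>0$ and $\beta\in(0,1)$. Let $U(x)=x^\alpha$ for $x\ge0$ and $U(x)=-k|x|^\alpha$ for $x<0$. Put
\[
\rho:=e^{\delta\tau},\qquad h:=r\alpha+\frac{\alpha\phi^2}{2(1-\alpha)},\qquad M:=M_\alpha=e^{h\tau},
\]
and write $u(Y):=\bE[U(Y-\gamma)]$ and $\xi(Y):=\bE[Y^\alpha]$. On $\cY$ we have $0\le\xi\le M$ and $-k\gamma^\alpha\le u\le M$. The value $\xi=M$ is attained only by the Merton return $\YM$, the multiple of $Z^{-1/(1-\alpha)}$ with unit cost. The one-period value is $\Am:=\rho^{-1}\sup_{\cY}u$.

Given $X_{T_n}=x$, the self at date $T_n$ receives
\[
J_n(\pi;x)=\bE\Big[\rho^{-1}U(X_{T_{n+1}}-\gamma x)+\beta\sum_{i\ge2}\rho^{-i}U(X_{T_{n+i}}-\gamma X_{T_{n+i-1}})\Big].
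\]
Call $\pi$ \emph{summable} if $\sum_{i\ge1}\rho^{-i}\xi(Y_n)\cdots\xi(Y_{n+i-1})<\infty$ for every $n$. The rewards then converge absolutely, and they still do after a change in one period. If $\delta>h$, every strategy is summable.

\begin{defi}
An \emph{equilibrium} is a summable strategy such that, for all $n\ge0$ and $x>0$, no change on $[T_n,T_{n+1})$ alone increases $J_n(\cdot\,;x)$. It is \emph{periodic} if all the $Y_n$ have the same law. It is a \emph{cycle of length $j$} if the sequence of these laws has least period $j$.
\end{defi}

For $\delta>h$, this is the subgame perfect equilibrium of \cite[Definition 2.7]{HT}.

\section{Dynamic programming equation}\label{s:dpe}

For $\theta\in\mathbb R$, let
\[
\Phi(\theta):=\sup_{Y\in\cY}\{u(Y)+\theta\xi(Y)\},
\]
let $\cY(\theta)$ be the set of maximizers, and define
\[
\Gamma(\theta):=\{\rho^{-1}[\beta u(Y)+\theta\xi(Y)]:Y\in\cY(\theta)\}.
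\]
The \emph{weights} of a summable strategy are
\[
\theta_n:=\beta\sum_{i\ge0}\rho^{-i-1}\xi(Y_n)\cdots\xi(Y_{n+i-1})\,u(Y_{n+i}).
\]
They depend only on the laws of the returns, and they satisfy
\begin{equation}\label{rec}
\rho\theta_n=\beta u(Y_n)+\xi(Y_n)\theta_{n+1}.
\end{equation}
The following is a non-stationary form of \cite[Proposition 3.1]{HT}.

\begin{prop}\label{prop:dp}
A summable strategy is an equilibrium if and only if $Y_n\in\cY(\theta_{n+1})$ for all $n$. Its value at $T_n$ is then $\rho^{-1}\Phi(\theta_{n+1})x^\alpha$. Moreover:
\begin{enumerate}
\item Repeating $Y$ is a periodic equilibrium with weight $\theta$ if and only if
\begin{equation}\label{periodic}
Y\in\cY(\theta),\qquad \xi(Y)<\rho,\qquad \theta(\rho-\xi(Y))=\beta u(Y).
\end{equation}
\item If $\delta>h$, the weight sequences of equilibria are exactly the bounded sequences with $\theta_n\in\Gamma(\theta_{n+1})$ for all $n$.
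\end{enumerate}
\end{prop}

\begin{proof}
By independence and homogeneity of $U$, choosing $Y$ in period $n$ yields $\rho^{-1}[u(Y)+\theta_{n+1}\xi(Y)]x^\alpha$. This gives the first assertion, and part 1 follows by summing a geometric series.

Let $\rho>M$. Weight sequences are bounded, and for an equilibrium \eqref{rec} gives $\theta_n\in\Gamma(\theta_{n+1})$. Conversely, given such a bounded sequence, choose $Y_n\in\cY(\theta_{n+1})$ satisfying \eqref{rec}. The weights of $(Y_n)$ satisfy the same linear recursion. The supremum distance $d$ between the two sequences thus obeys $d\le(M/\rho)d$, so $d=0$.
\end{proof}

\section{A family of one-period optimization problems}\label{s:aux}

Let $F(y;\theta):=U(y-\gamma)+\theta y^\alpha$; primes on $F$ denote derivatives in $y$. Put
\[
\lo:=-(1+k^{1/(1-\alpha)})^{1-\alpha},\qquad \bar y:=\gamma(1+k^{-1/(1-\alpha)})\quad\text{if }k>0.
\]
We use the following known facts.

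\begin{lemm}[{\cite[Lemma EC.2, Proposition EC.1]{TZ}; \cite[Lemmas 4.1, 4.4, Proposition 4.5]{HT}}]\label{lem:known}\leavevmode
\begin{enumerate}
\item If $\theta\ne\lo$, then $\cY(\theta)$ has exactly one element $Y^\theta$, which is $0$ for $\theta<\lo$. If $k>0$, then $\cY(\lo)$ consists of the $Y\in\cY$ with values in $\{0,\bar y\}$.
\item Let $\theta>0$. There is a unique pair $0<y_1<\gamma<y_2$ with $F''(y_1)<0$ and
\[
F'(y_1)=F'(y_2)=\frac{F(y_2)-F(y_1)}{y_2-y_1}=:m(\theta).
\]
This common tangent lies above $F$, and $F''<0$ on $(0,y_1]\cup[y_2,\infty)$. For $0<q\neq m(\theta)$, the maximizer $y(q;\theta)$ of $F(y)-qy$ is the root of $F'=q$ in $(0,y_1)$ if $q>m(\theta)$, and in $(y_2,\infty)$ otherwise. Finally, $Y^\theta=y(\lambda Z;\theta)$ for a $\lambda>0$ such that $\bE[ZY^\theta]=1$.
\end{enumerate}
\end{lemm}

If $k=0$, then $\lo=-1$ and $\cY(\lo)=\{0\}$, since $F(y;-1)<F(0;-1)$ for $y>0$. For $\theta\ne\lo$, write
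\[
H(\theta):=\xi(Y^\theta),\qquad R(\theta):=u(Y^\theta)=\Phi(\theta)-\theta H(\theta).
\]

\begin{lemm}\label{lem:convex}
The function $\Phi$ is convex, and $\partial\Phi(\theta)=\{\xi(Y):Y\in\cY(\theta)\}$. In particular, $\Phi'=H$ is continuous away from $\lo$, and
\begin{equation}\label{Gamma}
\Gamma(\theta)=\rho^{-1}[\beta\Phi(\theta)+(1-\beta)\theta\,\partial\Phi(\theta)].
\end{equation}
On $[0,\infty)$, we have $0<H<M$ and $R$ is non-increasing. As $\theta\to\infty$,
\begin{equation}\label{limits}
R(\theta)\to u(\YM),\qquad \theta(M-H(\theta))\to0.
\end{equation}
\end{lemm}

\begin{proof}
We first show that $C:=\{(\xi(Y),u(Y)):Y\in\cY\}$ is compact. By the Hardy--Littlewood inequality, each $Y\in\cY$ has the law of some $f(Z)\in\cY$ with $f$ non-increasing. Such an $f$ satisfies $f(z)\bE[Z;Z\le z]\le1$. By Helly's theorem, any sequence of these has a pointwise convergent subsequence. The limit lies in $\cY$ by Fatou's lemma. By \eqref{holder} with $p>\alpha$, the variables $f(Z)^\alpha$ are uniformly integrable, so $\xi$ and $u$ converge along the subsequence.

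Now $\Phi(\theta)$ is the support function of $C$ at $(\theta,1)$. Hence $\partial\Phi(\theta)$ is the convex hull of $\{\xi(Y):Y\in\cY(\theta)\}$. By Lemma \ref{lem:known} this set is a point or, since $\mathcal F_\tau$ is atomless, an interval. This proves the formula for $\partial\Phi$ and \eqref{Gamma}.

Convexity makes $H$ non-decreasing and $R$ non-increasing on $[0,\infty)$. We have $H(0)>0$, since $Y=0$ does not maximize $u$. For $\theta>0$, the return $Y^\theta$ avoids $(y_1,y_2)$ while $\YM$ is log-normal, so $H<M$. Finally, optimality gives
\[
0\le\theta(M-H(\theta))\le R(\theta)-u(\YM).
\]
Thus $H(\theta)\to M$. The only point of $C$ with first coordinate $M$ is $(M,u(\YM))$, and \eqref{limits} follows.
\end{proof}

For $k>0$ we have $\partial\Phi(\lo)=[0,\underline H]$. If $\bar y\le e^{r\tau}$, then $\underline H=\bar y^\alpha$. Otherwise the Neyman--Pearson lemma gives
\begin{equation}\label{Hbar}
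\underline H=\bar y^\alpha\,\mathcal N\big(\mathcal N^{-1}(e^{r\tau}/\bar y)+|\phi|\sqrt\tau\big),
\end{equation}
where $\mathcal N$ is the standard normal distribution function.

The next estimate is proved in Appendix \ref{app:A}. Its constant does not depend on the market, on $k$ or on $\gamma$.

\begin{prop}\label{prop:elastic}
On $(0,\infty)$, the function $H$ is locally Lipschitz, and
\[
0\le\theta H'(\theta)\le\frac{\alpha}{1-\alpha}H(\theta)\qquad\text{a.e.}
\]
\end{prop}

When $\Am>0$, let $\bar\theta:=\sup\{\theta>0:R(\theta)>0\}\in(0,\infty]$, and define
\begin{equation}\label{b}
b_\rho(\theta):=\frac{\theta(\rho-H(\theta))}{R(\theta)}\quad(0<\theta<\bar\theta),\qquad \bar\beta:=\sup_{0<\theta<\bar\theta}b_M(\theta)>0.
\end{equation}
The number $\bar\beta$ does not depend on $\beta$ or $\delta$. The following is proved in Appendix \ref{app:B}.

\begin{lemm}\label{lem:largegamma}
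Let $k=0$. For any market, $\alpha$, $\tau$ and $\beta\in(0,1)$, there are arbitrarily large $\gamma$ for which $\bar\beta>\beta$.
\end{lemm}

\section{Solutions to the main problems}\label{s:main}

We begin with existence. Define
\[
\rho_-:=\sup_{\theta<0}\frac{\Phi(\theta)}\theta,\qquad\text{and, if }\Am>0,\qquad
\rho_+:=\inf_{0<\theta<\bar\theta}\Big\{H(\theta)+\frac{\beta R(\theta)}{\theta}\Big\}.
\]
Neither number depends on $\delta$.

\begin{theo}[Existence of a periodic equilibrium]\label{thm:exist}
Let $\delta>0$ be arbitrary.
\begin{enumerate}
\item If $\Am<0$, a periodic equilibrium exists and is unique in law.
\item If $\Am=0$, a periodic equilibrium exists if and only if $\rho\ne H(0)$. It is then unique in law.
\item If $\Am>0$, then $\rho_-\le H(0)\le\rho_+\le M$. A periodic equilibrium exists if and only if $\rho<\rho_-$, or $\rho>\rho_+$, or $\rho=\rho_+$ and the infimum defining $\rho_+$ is attained. In the first case it is unique in law and has negative weight. In the other cases the periodic equilibria are the repetitions of $Y^\theta$ with $b_\rho(\theta)=\beta$. Moreover, $\rho_+<M$ if and only if $\beta<\bar\beta$.
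\end{enumerate}
\end{theo}

\begin{proof}
We solve \eqref{periodic} according to the sign of $\theta$.

\emph{Negative weights.} Put $\psi(\theta):=\Phi(\theta)-\rho\theta$. With $\xi\in\partial\Phi(\theta)$, the equation in \eqref{periodic} reads
\begin{equation}\label{crit}
\beta\psi(\theta)+(1-\beta)\theta(\xi-\rho)=0.
\end{equation}
Given \eqref{crit} and $\theta<0$, the condition $\xi<\rho$ is equivalent to $\psi(\theta)<0$. The set $I:=\{\theta<0:\psi(\theta)<0\}$ is an open interval. It is bounded because $\Phi\ge-k\gamma^\alpha$, and it is non-empty exactly when $\rho<\rho_-$. On $I$, equation \eqref{crit} says that $0$ is a supergradient of
\[
\beta\log(-\theta)+(1-\beta)\log(-\psi(\theta)).
\]
This function is strictly concave and tends to $-\infty$ at both ends of $I$. So if $I\neq\emptyset$ there is exactly one solution $\theta$, and \eqref{crit} determines $\xi$. By Lemma \ref{lem:known}, the pair $(\theta,\xi)$ determines the law of $Y$.

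If $\Am<0$, then $\rho_-=\infty$. If $\Am\ge0$, the inequality $\Phi(\theta)\ge\Phi(0)+\theta H(0)$ gives $\rho_-\le H(0)$. Equality holds when $\Am=0$, as one sees by letting $\theta\uparrow0$.

\emph{Zero weight.} Here \eqref{periodic} holds exactly when $\Am=0$ and $H(0)<\rho$.

\emph{Positive weights.} Here \eqref{periodic} forces $R(\theta)>0$, so $\Am>0$ and $\theta<\bar\theta$. For such $\theta$, it is equivalent to $b_\rho(\theta)=\beta$, that is, to
\[
\Lambda(\theta):=H(\theta)+\beta R(\theta)/\theta=\rho.
\]
The function $\Lambda$ is continuous on $(0,\bar\theta)$ and exceeds $H(0)$. It tends to $\infty$ at $0$, and its upper limit at $\bar\theta$ is at most $M$. Its range is therefore $(\rho_+,\infty)$ or $[\rho_+,\infty)$, with $H(0)\le\rho_+\le M$. Finally, $\Lambda(\theta)<M$ if and only if $\beta<b_M(\theta)$.

Combining the three cases proves the theorem.
\end{proof}

The existence assertion of \cite[Theorem 5.3]{HT} is the case $\rho>M$. We now drop periodicity. A \emph{continuum} of equilibria always means a continuum with pairwise different laws.

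\begin{theo}[The set of all equilibria]\label{thm:all}
Let $\delta>h$.
\begin{enumerate}
\item If $\Am=0$, the equilibrium is unique.
\item If $\Am>0$, the equation $b_\rho(\theta)=\beta$ has a least root $\theta^-$ and a greatest root $\theta^+$. The initial weight $\theta_0$ is a bijection from the set of equilibria onto $[\theta^-,\theta^+]$. The weights of each equilibrium converge monotonically to the weight of a periodic equilibrium. The value of every self is strictly increasing in $\theta_0$.
\item If $\Am<0$, let $\hat\theta$ be the weight of the periodic equilibrium. The equilibrium is unique if and only if $\hat\theta\ne\lo$ and there is no cycle of length two. Otherwise there is a continuum of equilibria.
\end{enumerate}
\end{theo}

\begin{proof}
Since $\partial\Phi\subset[0,M]$, every element of $\Gamma(\theta)$ is at least $\beta\Am+(M/\rho)\min(\theta,0)$. For an equilibrium, $w:=\inf_n\theta_n$ therefore satisfies $w\ge\beta\Am+(M/\rho)\min(w,0)$. If $\Am\ge0$, this forces $w\ge\beta\Am$. If $\Am=0$, then also $u\le0$, so every weight is zero. Part 1 follows.

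Let $\Am>0$. On $[0,\infty)$, the map $\Gamma$ is single-valued, continuous and strictly increasing. Also $\Gamma(0)>0$, and $\Gamma(\theta)<\theta$ for large $\theta$. Its fixed points, which are the roots of $b_\rho=\beta$, thus have a least element $\theta^-$ and a greatest element $\theta^+$.

The weights of an equilibrium obey $\theta_{n+1}=\Gamma^{-1}(\theta_n)$. They are determined by $\theta_0$, monotone and bounded, so they converge to a fixed point. They would increase if $\theta_0>\theta^+$ and decrease if $\theta_0<\theta^-$, and in neither case could the limit be a fixed point. Conversely, $\Gamma$ maps $[\theta^-,\theta^+]$ onto itself, so each $\theta_0$ in this interval occurs. The returns are $Y^{\theta_{n+1}}$, and $\Phi$ is strictly increasing on $[0,\infty)$. This proves part 2.

Let $\Am<0$, so that $k>0$. If $\hat\theta=\lo$, the first self may choose any element of $\cY(\lo)$ while the later selves follow the periodic equilibrium. This gives a continuum.

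Suppose $\hat\theta\ne\lo$, so that $\Gamma(\hat\theta)=\{\hat\theta\}$. We adapt the classical two-cycle criterion for interval maps \cite{Co}. Both $\Gamma$ and $\Gamma\circ\Gamma$ are upper semicontinuous with compact interval values. They therefore map compact intervals onto compact intervals. Each also has a fixed point between any point with an image weakly above it and any point with an image weakly below it. Since $\hat\theta$ is the only fixed point of $\Gamma$ and $|\Gamma(\theta)|\le\text{const}+(M/\rho)|\theta|$, we obtain
\begin{equation}\label{sign}
\Gamma(\theta)\subset(\theta,\infty)\ \text{ for }\theta<\hat\theta,\qquad
\Gamma(\theta)\subset(-\infty,\theta)\ \text{ for }\theta>\hat\theta.
\end{equation}
For large $L$, the interval $[-L,L]$ contains all weights and is mapped into itself. The set $K:=\bigcap_n\Gamma^n([-L,L])$ is a compact interval $[c,d]$, and compactness gives $\Gamma(K)=K$. By Proposition \ref{prop:dp}, $K$ is the set of initial weights of equilibria. If $c=d$, all weights equal $\hat\theta$ and the equilibrium is unique.

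If $c<d$, there is a continuum of equilibria, and it remains to find a cycle of length two. By \eqref{sign} and $\Gamma(K)=K$, we have $c<\hat\theta<d$, and there are $s<\hat\theta<t$ in $K$ with $d\in\Gamma(s)$ and $c\in\Gamma(t)$. As $\Gamma([s,\hat\theta])\supset[\hat\theta,d]$, some $s'\in[s,\hat\theta)$ has $t\in\Gamma(s')$. Then $c\in\Gamma^2(s')$, whereas $\Gamma^2(c)\subset[c,d]$. So $\Gamma^2$ has a fixed point in $[c,s']$. It is not a fixed point of $\Gamma$, and hence it yields a cycle of length two.
\end{proof}

For $\Am>0$, uniqueness among periodic equilibria is thus equivalent to uniqueness among all equilibria. To decide when it holds, note that $\chi(\theta):=\theta/R(\theta)$ is strictly increasing on $(0,\bar\theta)$, and define
\[
Q(s,t):=\frac{\chi(t)H(t)-\chi(s)H(s)}{\chi(t)-\chi(s)},\qquad
\delta^*:=\frac1\tau\log\max\Big\{M,\ \sup_{0<s<t<\bar\theta}Q(s,t)\Big\}.
\]
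The number $\delta^*$ does not depend on $\beta$ or $\delta$.

\begin{theo}[The uniqueness threshold]\label{thm:threshold}
Let $\Am>0$.
\begin{enumerate}
\item If $\delta>\delta^*$, the equilibrium is unique for every $\beta\in(0,1)$. If $h<\delta<\delta^*$, then for all $\beta$ in a non-empty open subinterval of $(0,1)$ there are at least three periodic equilibria, and a continuum of equilibria in all.
\item The equilibrium is unique whenever
\begin{equation}\label{suff}
e^{(\delta-h)\tau}\ge\frac{1-\alpha\beta}{1-\alpha}.
\end{equation}
In particular, $\delta^*\le h+\tau^{-1}\log\frac1{1-\alpha}$.
\item If $u(\YM)>0$, then $\delta^*>h$. More precisely, for each $\beta<\min(\bar\beta,1)$ there is $\ep>0$ such that there are at least three periodic equilibria for every $\delta\in(h,h+\ep)$.
\end{enumerate}
Moreover, for any market, $\alpha$, $\tau$ and $\beta\in(0,1)$, there are at least three periodic equilibria for $k=0$ and suitable $\gamma$ and $\delta>h$, provided $h\ge0$.
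\end{theo}

\begin{rem}\label{rem:h}
We have $h>0$ whenever $r\ge0$. If $h<0$, then discount rates close to $h$ are negative, and parts 1--3 are to be read with any real $\delta>h$ allowed. No proof uses the sign of $\delta$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Let $\rho>M$. The function $b_\rho=\chi\,(\rho-H)$ is positive and continuous. It tends to $0$ at $0$ and to $\infty$ at $\bar\theta$, and
\[
b_\rho(t)-b_\rho(s)=(\chi(t)-\chi(s))(\rho-Q(s,t)).
\]
If $\delta>\delta^*$, then $b_\rho$ is strictly increasing. So $\theta^-=\theta^+$, and Theorem \ref{thm:all} gives uniqueness.

If $\delta<\delta^*$, there are $s<t$ with $b_\rho(s)>b_\rho(t)$. Write
\[
b_\rho(\theta)=1+\frac{\rho\theta-\Phi(\theta)}{R(\theta)}.
\]
The numerator is strictly increasing, and the denominator is positive and non-increasing. So $b_\rho(s)\ge1$ would imply $b_\rho(t)>b_\rho(s)$, and we conclude that $b_\rho(s)<1$. For each $\beta\in(b_\rho(t),b_\rho(s))$, the equation $b_\rho=\beta$ has a root in each of $(0,s)$, $(s,t)$ and $(t,\bar\theta)$. With Theorem \ref{thm:all}, this proves part 1.

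Condition \eqref{suff} implies $\delta>h$. Under it, \eqref{Gamma}, Proposition \ref{prop:elastic} and $H<M$ give
\[
\Gamma'(\theta)=\frac{H(\theta)+(1-\beta)\theta H'(\theta)}{\rho}\le\frac{H(\theta)}\rho\cdot\frac{1-\alpha\beta}{1-\alpha}<1
\]
for a.e.\ $\theta>0$. As $\Gamma$ is locally Lipschitz there, it has only one positive fixed point. If $\rho=M/(1-\alpha)$, then \eqref{suff} holds for every $\beta$, so part 1 gives the bound on $\delta^*$.

Suppose $u(\YM)>0$. By \eqref{limits}, $\bar\theta=\infty$ and $b_M(\theta)\to0$ as $\theta\to\infty$. Given $\beta<\min(\bar\beta,1)$, choose $s<t$ with $b_M(s)>\beta>b_M(t)$. These inequalities persist for $b_\rho$ when $\rho$ is slightly larger than $M$, and they give three roots as before. By part 1, $\delta^*>h$.

If $k=0$, then $u(\YM)>0$ for every $\gamma$. The last assertion follows from part 3 and Lemma \ref{lem:largegamma}.
\end{proof}

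When $\Am<0$, equilibria need not settle down at all.

\begin{theo}[Cycles of every length]\label{thm:cycles}
Let $\delta>h$ and $k>0$, and put $\kappa:=\beta k\gamma^\alpha/(\rho|\lo|)$. Suppose that
\begin{equation}\label{cyc}
1-(1-\beta)\frac{\underline H}{\rho}<\kappa\le\frac1{1+(1-\beta)M/\rho}.
\end{equation}
Then $\Am<0$, there are cycles of every length, and there is a continuum of equilibria whose laws are not eventually cyclic. For every $\beta\in(0,1)$, $k\ge1$ and $\tau>0$, the remaining parameters can be chosen so that these hypotheses hold.
\end{theo}

\begin{proof}
Since $\Phi(\lo)=-k\gamma^\alpha$, formula \eqref{Gamma} gives
\[
\Gamma(\lo)=\big[(\kappa+(1-\beta)\underline H/\rho)\lo,\ \kappa\lo\big].
\]
By \eqref{cyc}, this interval contains $\lo$ in its interior. So there is a periodic equilibrium with negative weight. The proof of Theorem \ref{thm:exist} then gives $\rho_->\rho>H(0)$, which forces $\Am<0$.

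On $(\lo,\infty)$, the map $\Gamma$ is continuous. Its limit at $\lo$ is the left endpoint of $\Gamma(\lo)$, which is less than $\lo$. On the other hand, $\Phi\ge-k\gamma^\alpha$ and $H\le M$ give
\[
\Gamma(\kappa\lo)\ge\kappa\lo\,(1+(1-\beta)M/\rho)\ge\lo.
\]
Hence $\Gamma(\theta')=\lo$ for some $\theta'\in(\lo,\kappa\lo]$. Both $\lo$ and $\theta'$ belong to $\Gamma(\lo)$. By Proposition \ref{prop:dp}, every sequence in $\{\lo,\theta'\}$ with no two consecutive terms equal to $\theta'$ is the weight sequence of an equilibrium.

The laws of $(Y_i)_{i\ge n}$ determine $\theta_n$. Conversely, $(\theta_n,\theta_{n+1})$ determines the law of $Y_n$, by Lemma \ref{lem:known} and \eqref{Gamma}. So the laws and the weights have the same periods and the same eventual periods. Repeating one $\theta'$ followed by $j-1$ copies of $\lo$ gives a cycle of length $j\ge2$. There is a continuum of allowed sequences, and only countably many are eventually periodic.

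For the last assertion, fix $\gamma$ with $1<\gamma<1/(\beta(2-\beta))$. Take $r=0$, $\phi=1-\alpha$ and $\delta=2h$, and let $\alpha\uparrow1$. Then $M$, $\rho$ and $|\lo|/k$ tend to $1$, so $\kappa\to\beta\gamma$. By \eqref{Hbar}, $(2\gamma)^{\alpha-1}\le\underline H\le M$, so $\underline H\to1$. The three terms of \eqref{cyc} tend to $\beta<\beta\gamma<1/(2-\beta)$.
\end{proof}

\section{Discussion of the main results and comparative statics}\label{s:disc}

The hypothesis $u(\YM)>0$ holds for all small $\gamma$, since $u(\YM)\to M$ as $\gamma\downarrow0$. It also holds at ordinary benchmark levels.

\begin{exam}[Failure of the uniqueness conjecture]
Take $\alpha=0.5$, $k=1.25$, $\gamma=1$, $\mu=0.1$, $\sigma=0.15$, $r=0.01$ and $\tau=1$, as in \cite[Section 6]{HT}. Then $h=0.185$ and $\YM=\exp(0.01+1.2B_1)$. With $G:=1.2|B_1|$, symmetry gives
\[
u(\YM)\ge\bE[U(e^{1.2B_1}-1)]=\tfrac12\bE\big[(1-e^{-G})^{1/2}(e^{G/2}-1.25)\big].
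\]
The two factors increase with $G$, so they are positively correlated. Also $\bE[e^{G/2}]\ge1+0.6\sqrt{2/\pi}>1.25$. Hence $u(\YM)>0$. For each small $\beta$, there are at least three periodic equilibria when $\delta$ is slightly above $0.185$. We make no claim about the value $\delta=0.3$ used in the figures of \cite{HT}.
\end{exam}

The multiplicity is self-fulfilling. If later selves invest close to the Merton portfolio, wealth is very valuable, and the current self does the same. If they gamble around the benchmark, wealth is worth less, and so does she. The two outcomes can be very far apart.

\begin{prop}
Let $\delta>h$ and $\Am>0$. Then $\theta^-$ and $\theta^+$ are strictly increasing in $\beta$. If $u(\YM)>0$ and $\beta<\bar\beta$, the ratio of the best to the worst equilibrium value tends to infinity as $\delta\downarrow h$ (read as in Remark \ref{rem:h} if $h<0$).
\end{prop}

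\begin{proof}
The function $b_\rho$ is continuous and runs from $0$ to $\infty$. Its first and last crossings of a level therefore increase strictly with the level.

For the second claim, fix $s$ with $b_M(s)>\beta$. Since $b_\rho>b_M$, we have $\theta^-<s$ for all $\rho>M$. For each large $t$ we have $b_M(t)<\beta$, so $\theta^+>t$ when $\rho$ is close to $M$. Thus $\theta^+\to\infty$, and $\Phi(\theta^+)/\Phi(\theta^-)\to\infty$.
\end{proof}

The first claim extends \cite[Proposition 6.3(1)]{HT}, which assumes uniqueness.

\begin{exam}[Cycles]\label{ex:cyc}
Take $\alpha=\beta=0.5$, $k=3$, $\gamma=1.8$, $r=0$, $\phi=0.3$, $\tau=1$ and $e^{-\delta}=0.95$. Then $\delta>h=0.045$, $\lo=-\sqrt{10}$ and $\bar y=2$. Also $\kappa\in(0.60,0.61)$ and $\underline H=\sqrt2\,\mathcal N(0.3)>0.87$. The left side of \eqref{cyc} is below $0.59$ and the right side is above $2/3$, so Theorem \ref{thm:cycles} applies.
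\end{exam}

\begin{rem}
In Example \ref{ex:cyc}, the periodic return is $\bar y\mathbf 1_E$, where the probability of $E$ lies strictly between $0$ and its largest affordable value. Any affordable event of that probability will do. So uniqueness in law in Theorem \ref{thm:exist} cannot be strengthened to almost sure uniqueness, and \cite[Proposition 5.4]{HT} should be read in law when the weight is $\lo$.
\end{rem}

\section{Concluding remarks}\label{s:end}

The condition $\delta>h$ is not necessary for a periodic equilibrium to exist, and it is not sufficient for uniqueness. We have not determined the exact number of periodic equilibria below $\delta^*$, nor treated the borderline $\delta=\delta^*$. Non-periodic equilibria for $\delta\le h$, and strategies that react to the conduct of earlier selves, are also outside our results.

\appendix

\section{Proof of Proposition \ref{prop:elastic}}\label{app:A}

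The return $Y^\theta$ jumps at one value of $Z$, and this value moves with $\theta$. We bound $\Phi$ from above along a path of Lagrange multipliers that holds the jump in place. The estimate then reduces to a pointwise inequality.

Let $\theta>0$ and $g(y):=y^\alpha$. Write $\Delta y=y_2-y_1$, and let $\Delta g$, $\Delta F$ and $\Delta U$ be the increments of $g$, $F$ and $U(\cdot-\gamma)$ from $y_1$ to $y_2$. The system
\[
F'(y_1)=m,\qquad F'(y_2)=m,\qquad \Delta F=m\Delta y
\]
has Jacobian determinant $-F''(y_1)F''(y_2)\Delta y\ne0$ in $(y_1,y_2,m)$. So $m$ is smooth in $\theta$. Differentiating the last equation gives $m'=\Delta g/\Delta y$.

\begin{lemm}\label{lem:point}
For $y\in(0,y_1]\cup[y_2,\infty)$,
\begin{equation}\label{point}
\frac{\big(g'(y)-(m'/m)F'(y)\big)^2}{-F''(y)}\le\frac{\alpha}{1-\alpha}\cdot\frac{y^\alpha}{\theta}.
\end{equation}
\end{lemm}

\begin{proof}
By scaling, we may take $\gamma=1$. Put
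\[
\nu:=\frac{\theta m'}m=\frac{\theta\Delta g}{\Delta F}\in(0,1),\qquad a(y):=\frac{U'(y-1)}{g'(y)},\qquad w(y):=\nu\Big(1+\frac{a(y)}\theta\Big).
\]
Then $F'=g'(a+\theta)$ and $-F''=\alpha(1-\alpha)y^{\alpha-2}\big(\theta+\frac{ay}{y-1}\big)$. Thus \eqref{point} is equivalent to
\begin{equation}\label{point2}
(1-w)^2\le1+\frac{ay}{\theta(y-1)}.
\end{equation}

\emph{Gains: $y\ge y_2$.} We first show that $\nu^2\le\theta$. We have
\[
(1-\nu)\Delta F=\Delta U\ge(y_2-1)^\alpha,\qquad \Delta F=F'(y_2)\Delta y\ge\alpha(y_2-1)^{\alpha-1}\Delta y.
\]
Raising these to the powers $1-\alpha$ and $\alpha$ and multiplying gives
\[
(1-\nu)^{1-\alpha}\Delta F\ge\alpha^\alpha(\Delta y)^\alpha\ge\alpha^\alpha\Delta g.
\]
So $\nu\le\theta\alpha^{-\alpha}(1-\nu)^{1-\alpha}$, and
\[
\nu^2\le\theta\alpha^{-\alpha}\nu^\alpha(1-\nu)^{1-\alpha}\le\theta(1-\alpha)^{1-\alpha}\le\theta.
\]
If $w\le1$, then \eqref{point2} is clear. If $w>1$, then $0<w-1\le\nu a/\theta$, so $(w-1)^2\le a^2/\theta$. Since $a=(y/(y-1))^{1-\alpha}\le y/(y-1)$, inequality \eqref{point2} follows.

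\emph{Losses: $y\le y_1$.} Here $a=k(y/(1-y))^{1-\alpha}$ is non-decreasing. Hence
\[
0<w(y)\le w(y_1)=\frac{\Delta g}{g'(y_1)\Delta y}<1.
\]
Put $\eta(y):=ay/(\theta(1-y))$. It suffices to show $\eta\le w$, for then $(1-w)^2\le1-w\le1-\eta$. The ratio
\[
\frac\eta w=\frac{a}{\nu(\theta+a)}\cdot\frac y{1-y}
\]
is non-decreasing, so we need only consider $y=y_1$. Let $\ell:=1-y_1$ and $x:=\ell/y_1$.

The common tangent lies above $F$ at $y=1$. With Taylor's formula, this gives
\[
k(1-\alpha)\ell^\alpha\le\theta[g(y_1)+g'(y_1)\ell-g(1)]
=\theta\alpha(1-\alpha)\ell^2\int_0^1(1-s)(y_1+s\ell)^{\alpha-2}\,ds.
\]
Therefore
\begin{equation}\label{eta}
\eta(y_1)=\frac k\theta\Big(\frac{y_1}\ell\Big)^{2-\alpha}\le\alpha\int_0^1(1-s)(1+sx)^{\alpha-2}\,ds\le\int_0^1\frac{ds}{1+sx}.
\end{equation}
Next, $\Delta F=F'(y_2)\Delta y$ and $\Delta g\ge g'(y_2)\Delta y$ imply
\[
(y_2-1)^\alpha\le\Delta U\le\alpha(y_2-1)^{\alpha-1}\Delta y.
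\]
Thus $\Delta y-\ell=y_2-1\le\alpha\Delta y$, that is, $\Delta y\le\ell/(1-\alpha)$. By Bernoulli's inequality,
\[
w(y_1)=\int_0^1\Big(1+\frac{s\Delta y}{y_1}\Big)^{\alpha-1}ds\ge\int_0^1\Big(1+\frac{sx}{1-\alpha}\Big)^{\alpha-1}ds\ge\int_0^1\frac{ds}{1+sx}.
\]
Together with \eqref{eta}, this gives $\eta(y_1)\le w(y_1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:elastic}]
Fix $\theta_*>0$, and let $\lambda_*$ be its multiplier from Lemma \ref{lem:known}. Define
\[
\lambda(\theta):=\lambda_*\frac{m(\theta)}{m(\theta_*)},\qquad
j(\theta,z):=\max_{y\ge0}\{F(y;\theta)-\lambda(\theta)zy\},\qquad
\Psi(\theta):=\lambda(\theta)+\bE[j(\theta,Z)].
\]
By weak duality $\Psi\ge\Phi$, with equality at $\theta_*$.

For $z\ne m(\theta_*)/\lambda_*$, the number $\lambda(\theta)z-m(\theta)$ is non-zero and its sign does not depend on $\theta$. So the maximizer $y=y(\lambda(\theta)z;\theta)$ stays on one branch and is smooth in $\theta$. From $F'(y)=\lambda z$ we get $\lambda'z=(m'/m)F'(y)$ and $\partial_\theta y=(g'(y)-\lambda'z)/(-F''(y))$. Hence
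\[
\partial_\theta j=g(y)-\lambda'zy,\qquad
\partial^2_\theta j=\frac{\big(g'(y)-(m'/m)F'(y)\big)^2}{-F''(y)}-\lambda''zy.
\]
For $y>\gamma$ we have $F'(y)\le\alpha(1+\theta)(y-\gamma)^{\alpha-1}$. So the maximizer is at most $\gamma+\text{const}\cdot z^{-1/(1-\alpha)}$, uniformly for $\theta$ near $\theta_*$. Since $Z$ has moments of all real orders, this bound and \eqref{point} justify differentiating twice under the expectation. As $\bE[ZY^{\theta_*}]=1$, the terms in $\lambda''$ cancel at $\theta_*$. Lemma \ref{lem:point} then gives
\[
\Psi''(\theta_*)\le f(\theta_*),\qquad\text{where}\quad f(\theta):=\frac{\alpha}{1-\alpha}\cdot\frac{H(\theta)}\theta.
\]
Since $\Psi$ touches $\Phi$ from above,
\[
\limsup_{\ep\to0}\frac{\Phi(\theta_*+\ep)+\Phi(\theta_*-\ep)-2\Phi(\theta_*)}{\ep^2}\le f(\theta_*).
\]
This holds at every $\theta_*>0$, and $f$ is continuous. By Schwarz's criterion, a continuous function whose upper symmetric second derivative is everywhere non-positive is concave. We apply it to $\Phi$ minus a second primitive of $f$. Together with the convexity of $\Phi$, this gives $0\le H(t)-H(s)\le\int_s^tf$ for $0<s<t$.
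\end{proof}

\section{Proof of Lemma \ref{lem:largegamma}}\label{app:B}

Since $k=0$, we have $u(\YM)>0$ and $\bar\theta=\infty$. For $x>0$, let $v(x)$ be the supremum of $\bE[(Y-1)_+^\alpha]$ over $Y\in x\cY$. Then $\Phi(0)=\gamma^\alpha v(1/\gamma)$. Fix $p\in(\max(\alpha,\beta),1)$. By \eqref{holder},
\begin{equation}\label{v}
0<v(x)\le M_px^p.
\end{equation}
Choose $\ep\in(0,1/2)$ so small that $t:=2\ep/\alpha$ satisfies $t<1$ and $t^p<\ep^\beta$.

Suppose that $\bar\beta\le\beta$ for all $\gamma\ge\gamma_0$. After enlarging $\gamma_0$, we have for all such $\gamma$ and all $Y\in\cY$
\[
\bE[Y^\alpha;Y>\gamma]\le M_p\gamma^{\alpha-p}\le\ep M.
\]
The maximizer at $\theta=0$ is unique, so it vanishes wherever it does not exceed $\gamma$. Hence $H(0)\le\ep M$. By continuity and \eqref{limits}, there is $\theta_*>0$ with $H(\theta_*)=(1-\ep)M$.

By Proposition \ref{prop:elastic}, $H$ and $R$ are locally Lipschitz on $(0,\infty)$, and $R'=-\theta H'$ a.e. Thus
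\[
\frac{d}{d\theta}\log\frac{R}{(M-H)^\beta}=\frac{H'}{M-H}\,(\beta-b_M)\ge0\qquad\text{a.e.}
\]
Integrating from $0$ to $\theta_*$ gives $R(\theta_*)\ge\ep^\beta\Phi(0)$.

Let $c:=\bE[ZY^{\theta_*};Y^{\theta_*}>\gamma]$. Applying \eqref{holder} on the complementary event gives
\[
(1-\ep)M\le M(1-c)^\alpha+\ep M\le M(1-\alpha c+\ep).
\]
So $c\le t$, and therefore $R(\theta_*)\le\gamma^\alpha v(t/\gamma)$.

We conclude that $v(t/\gamma)\ge\ep^\beta v(1/\gamma)$ for all $\gamma\ge\gamma_0$. By iteration, $v(t^n/\gamma_0)\ge\ep^{\beta n}v(1/\gamma_0)$ for all $n$. Since $t^p<\ep^\beta$, this contradicts \eqref{v}.\qed

\end{document}
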